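\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Limits on Covering All Contracting and Lipschitz Closed-Loops with an Observer-Based Youla Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer-based Youla parameterization adds a contracting parameter, driven by the innovations $y-c(\hat x)$, to a stabilizing base controller. A converse theorem of Barbara, Wang, and Manchester states that this class contains every controller with a contracting and Lipschitz closed loop. We show that the statement is false, and that redesigning the observer does not in general rescue it. We construct smooth plants, with as few as three states, that satisfy all of its hypotheses but for which every time-invariant architecture of the following two kinds misses a controller: Lipschitz architectures whose observer has the order of the plant, and continuously differentiable architectures of any finite order. With $n$ states, the base closed loop can have any contraction rate in $(\sqrt{8/n},1)$. This order is sharp. If some continuously differentiable output-feedback controller attains a rate below $1/\sqrt n$ under disturbances, then a constant-gain observer makes the converse true. Both bounds come from projection constants of normed spaces.
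\end{abstract}

\section{Introduction}\label{sec:intro}

Learning-based control is easier to certify when stability is built into the policy class. Two questions then arise: what does membership in the class guarantee, and which good controllers does the class leave out? The Youla parameterization is attractive because, for linear plants, it leaves out none.

In this paper we study the second question for partially-observed nonlinear plants. We ask only that the class \emph{contain} every controller with a contracting and Lipschitz closed loop. It may also contain controllers that lose these properties under disturbances. We show that even this weak requirement can be impossible to meet, and we determine, up to a constant factor, the contraction rate that guarantees it can be met.

\subsection{Previous work on linear systems}

The stabilizing linear controllers of a linear plant are obtained by passing the innovations of an observer through a stable filter \cite{YJB76}. Wang et al.\ \cite{WBRM22} proved the analogous statement for nonlinear controllers and contracting, Lipschitz parameters, which can be learned with recurrent equilibrium networks \cite{RWM23}. In both results any stable linear observer will do.

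Our construction draws on two other linear phenomena. Some plants can be stabilized only by unstable controllers \cite{YBL74}. For uncertain plants, static linear gains can be weaker than nonlinear or dynamic ones \cite{BM99,ZOS26}.

\subsection{Converse results for nonlinear systems}

Kernel representations give complete parameterizations for non-incremental notions of stability \cite{FS00}. For contraction, Barbara, Wang, and Manchester \cite{BWM23} stated two theorems. The first says that a contracting and Lipschitz parameter preserves contraction and Lipschitzness, up to transients, when there are no disturbances. The second is a general converse. Only the second is at issue here.

Their later paper with Megretski \cite{BWMM25} studies how the forward guarantee degrades under disturbances. It gives converse results for particular classes of systems, including linear plants and plants with noise-free state measurements. Kawano, van der Schaft, and Scherpen \cite{KSS24} treat the disturbance-free case, with a converse for constant contraction metrics. The characterization is also quoted without such restrictions, for example in \cite{Fur26}. We know of no earlier result that decides whether a suitable observer always makes the general converse true.

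\subsection{Contributions}

After a scalar counterexample to \cite[Thm.~2]{BWM23}, we prove the following.
\begin{enumerate}
\item There are smooth plants satisfying all hypotheses of that theorem for which the converse fails with \emph{every} time-invariant architecture that either has a full-order observer or is continuously differentiable (Theorem~\ref{thm:negative}). Their base closed loops can contract at rate $O(1/\sqrt n)$.
\item If some $C^1$ output-feedback controller achieves a rate below $1/\sqrt n$ under disturbances, the converse holds for a constant-gain observer (Theorem~\ref{thm:positive}).
\end{enumerate}
The second result combines the norm of Rota and Strang \cite{RS60} with the Kadets--Snobar theorem \cite{KS71}. A related factor $\sqrt n$ is familiar from quadratic Lyapunov functions for switched systems \cite{AS98}. The first result uses the classical trace argument by which sign matrices give badly complemented subspaces \cite{Sob41,KLL83}. Its main new step shows that, on our plants, the converse forces the observer's correction to depend on the innovations alone.

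\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm, and use the same symbols for the induced matrix norms. For a sequence, $\|x\|_T^2=\sum_{t=0}^T|x_t|^2$. The coordinates of $x\in\R^n$ are $x^j$, and $e_j$ are the standard basis vectors. A prime on a function denotes its derivative.

\subsection{Definitions}

Every system in this paper is finite-dimensional and time-invariant, with globally Lipschitz state and output maps.

\begin{definition}[Contraction]\label{dfn:contraction}
A system is contracting at rate $\rho\in(0,1)$ if there is a $\beta$ such that the difference between any two state trajectories with the same input satisfies $|\Delta x_t|\le\beta\rho^t|\Delta x_0|$ for all $t$.
\end{definition}

Lemma~\ref{lem:basic} shows that this is equivalent to the Lyapunov definition in \cite{BWM23}, whose rate $\alpha$ corresponds to $\rho^2$. It also shows that a contracting system has finite incremental $\ell^2$ gain. So ``contracting'' below includes ``Lipschitz''.

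\section{Problem statement}

Consider the plant
\begin{equation}\label{eqn:plant}
x_{t+1}=f(x_t,\bar u_t)+d_{x,t},\qquad y_t=c(x_t)+d_{y,t},\qquad \bar u_t=u_t+r_t,
\end{equation}
with state $x_t\in\R^n$, control $u$, known input $r$, and disturbances $d_x,d_y$. We call a controller
\begin{equation}\label{eqn:K}
\cK:\qquad \phi_{t+1}=f_K(\phi_t,y_t),\qquad u_t=h_K(\phi_t,y_t)
\end{equation}
\emph{admissible} if its closed loop with \eqref{eqn:plant} is a contracting system with input $(r,d_x,d_y)$. These are the controllers considered in \cite[Thm.~2]{BWM23}. We ask whether an observer and a base controller can be chosen, once for the plant, so that every admissible controller has a contracting Youla parameter.

\section{Completeness of the nonlinear Youla parameterization}

\subsection{The Youla architecture}

An \emph{architecture} is a system
\begin{equation}\label{eqn:arch}
\zeta_{t+1}=f_o(\zeta_t,\bar u_t,y_t),\quad \hat x_t=h_o(\zeta_t),\quad
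\tilde y_t=y_t-c(\hat x_t),\quad u_t=k(\zeta_t)+\tilde u_t .
\end{equation}
Its state $\zeta$ collects the states of the observer and of the base controller. Setting $\tilde u=0$ gives the base controller $\cK_b$. Connecting a system $\cQ:(r,\tilde y)\mapsto\tilde u$ gives the controller $\cK_\cQ$.

The architecture is \emph{full-order} if $\zeta=(\hat x,s)$ and $\hat x_{t+1}$ depends only on $(\hat x_t,\bar u_t,y_t)$. The case $\zeta=\hat x$ is the architecture of \cite{BWM23}, and the extra state $s$ allows a separate base controller of any order. The architecture is $C^1$ if $f_o$, $h_o$, and $k$ are continuously differentiable. In that case there is no restriction on the order or structure of the observer.

\begin{definition}[Completeness]
$\cQ$ \emph{represents} $\cK$ if, from some pair of initial states, $\cK$ and $\cK_\cQ$ produce the same $u$ for all bounded sequences $(r,y)$. An architecture is \emph{complete} if every admissible controller is represented by a contracting $\cQ$.
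\end{definition}

\subsection{Assumptions}

For $\zeta=\hat x$, the following are the assumptions of \cite{BWM23}, with the same numbering.
\begin{enumerate}[label=\textbf{A\arabic*)}]
\item The disturbance-free closed loop under $\cK_b$ is contracting, with input $r$.
\item For each $x_0$ there is a $\zeta_0$ such that $\hat x=x$ along every disturbance-free plant trajectory from $x_0$.
\item The $\zeta$-system is contracting, with input $(\bar u,y)$.
\item All maps are Lipschitz, and $f$ is $C^1$ in $x$.
\item The closed loop under $\cK_b$ is contracting, with input $(r,d_x,d_y)$.
\end{enumerate}

\subsection{Theoretical results}

In these terms, \cite[Thm.~2]{BWM23} states that A2--A5 imply completeness when $\zeta=\hat x$. Its proof substitutes the observer's \emph{correction}
\begin{equation}\label{eqn:correction}
\hat d_t:=\hat x_{t+1}-f(\hat x_t,\bar u_t)
\end{equation}
for $d_x$. However, contraction compares trajectories with the same $d_x$, and two trajectories with the same innovations can have different corrections.

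\begin{example}\label{eg:scalar}
Take $f(x,\bar u)=\bar u$, $c(x)=x$, $k=0$, and
$\hat x_{t+1}=\bar u_t+\frac12(\sin y_t-\sin\hat x_t)$.
Then A1--A5 hold, and $u=y/2$ is admissible. Let $r=0$. Each of the three solutions of $s=2\sin s$ gives an equilibrium of the controller and observer with
\[
\hat x=\pi+s,\qquad y=2\pi+s,\qquad \tilde y=\pi,\qquad\tilde u=\pi+s/2.
\]
A contracting $\cQ$ has only one steady response to a constant input, so none represents this controller (Lemma~\ref{lem:certificate}).
\end{example}

The observer in this example is merely a poor choice. Our first main result gives plants for which there is no good choice.

\begin{theorem}\label{thm:negative}
Let $n\ge3$ and $\min\{3/4,\sqrt{8/n}\}<\rho<1$. If $n$ is a power of two, $2/\sqrt n<\rho<1$ also suffices. There is a $C^\infty$ plant with $n$ states and $f(x,\bar u)=F(x)+\bar u$ such that:
\begin{enumerate}[label=(\alph*)]
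\item some $C^\infty$ architecture with $\zeta=\hat x$ satisfies A1--A5, with rate $\rho$ in A5;
\item no architecture that satisfies A1--A4 and is full-order or $C^1$ is complete.
\end{enumerate}
\end{theorem}

The plant is given in Section~\ref{sec:plant}, and part (b) is proved in the appendix. The proof has three steps. First, with small innovations held fixed, the observer's response to a small input probe must be an average of responses of the plant. Otherwise a controller that repeats the probe is admissible but has no contracting parameter. Second, our sensors turn this constraint into an identity: the correction \eqref{eqn:correction} depends only on the innovations. The observer therefore has a stable, possibly dynamic, gain that is the same at all states. Third, no such gain makes the observer contract.

Our second main result shows that faster examples do not exist.

\begin{theorem}\label{thm:positive}
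Suppose that \eqref{eqn:plant} has an architecture satisfying A1--A5, and that some $C^1$ admissible controller has closed-loop rate $\rho<1/\sqrt n$. Then there are constant matrices $D,L$ such that keeping the base controller and computing the innovations with
\begin{equation}\label{eqn:luenberger}
\hat x_{t+1}=f(\hat x_t,\bar u_t-D\tilde y_t)+L\tilde y_t
\end{equation}
gives a complete full-order architecture satisfying A1--A5. Any $\rho<1$ suffices if that controller's closed loop contracts a fixed inner-product norm by the factor $\rho$ at every step.
\end{theorem}

One fast controller is enough: the resulting architecture represents all admissible controllers, including slow and nonsmooth ones. The gain $L$ is obtained by projecting the closed-loop state space onto the plant's state space.

\begin{corollary}\label{cor:threshold}
Consider $n$-state plants with $f(x,\bar u)=F(x)+B\bar u$ that have a $C^1$ architecture satisfying A1--A5 with rate $\rho$ in A5. Let $\rho_n$ be the supremum of the $\rho<1$ for which every such plant has a complete full-order architecture satisfying A1--A5. For $n\ge3$,
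\[
1/\sqrt n\le\rho_n\le\sqrt{8/n},
\]
and $\rho_n\le2/\sqrt n$ if $n$ is a power of two. The same bounds hold if complete $C^1$ architectures of any order are also accepted.
\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:negative}. For the lower bound, feed $u$ in place of $\bar u$ to the base controller and absorb $Br$ into $d_x$. This gives a $C^1$ admissible controller with rate $\rho$, so Theorem~\ref{thm:positive} applies.
\end{proof}

\begin{remark}\label{rem:repair}
The obstruction lies in the signals available to $\cQ$. If $\cQ$ also receives $\hat d_{t-1}$ at time $t$, then every architecture satisfying A2--A4 represents all admissible controllers by contracting parameters. This is the disturbance-feedback idea of, for example, \cite{FGF22}, applied to the state estimate. The short proof follows that of Theorem~\ref{thm:positive}.
\end{remark}

\section{Construction of the plants}\label{sec:plant}

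\subsection{Problem setup}

\subsubsection{A badly complemented subspace}
Let $E$ be a symmetric $n\times n$ matrix with entries in $[-1,1]$ and exactly two eigenvalues. Write
\[
E=\nu(I-\Pi)+\nu_1\Pi,\qquad \Lambda:=\frac{\nu}{n}\tr(I-\Pi),
\]
where $\Pi$ is an orthogonal projection. We use three choices:
\begin{itemize}
\item $E=2I-\mathbf 1\mathbf 1^\top$ gives $\Lambda=2(n-1)/n\ge4/3$.
\item $E_{ij}=\pm\sin(\pi ij/(n+1))$ satisfies $E^2=\frac{n+1}2I$. Choosing the overall sign so that $\tr E\ge0$ gives $\Lambda\ge\sqrt{n/8}$.
\item If $n$ is a power of two, the Sylvester--Hadamard matrix has $E^2=nI$ and $\tr E=0$, and gives $\Lambda=\sqrt n/2$.
\end{itemize}
Under the hypotheses of Theorem~\ref{thm:negative} we can therefore fix $E$ with $\rho\Lambda>1$. Note that $|\nu_1|\le n$. Also $\Pi e_j\neq0$ for all $j$, since otherwise $E_{jj}=\nu\ge\Lambda>1$.

\subsubsection{The plant}
Choose a $C^\infty$, $\pi$-periodic curve $\gamma:\R\to\R^n$ that vanishes near $0$, has $|\gamma'|_1\le\rho$, and whose derivative takes each of the values $\pm\rho e_i$. For example, build $\gamma'$ from $2n$ disjoint translates of one bump. Put
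\[
g(x)=\sum_{j=1}^n\gamma(x^j),\qquad \psi(x)=(\cos x^j,\sin x^j)_{j=1}^n .
\]
The columns of $g'(x)$ are $\gamma'(x^j)$. Thus $g$ is $\rho$-Lipschitz in the $\ell^1$ norm, and the convex hull of its Jacobians is $\{G:|G|_1\le\rho\}$. By Taylor's theorem and periodicity, there is a $C_0$ with
\begin{equation}\label{eqn:taylor}
|\gamma'(s+\theta)-\gamma'(s)\cos\theta-\gamma''(s)\sin\theta|\le C_0(1-\cos\theta)\qquad\forall s,\theta\in\R.
\end{equation}
Fix $a>1$ so large that
\begin{equation}\label{eqn:a}
a\min_j|\Pi e_j|>C_0,\qquad \Lambda-\frac{4n}{a}\log\Big(1+\frac{2an}{\rho}\Big)>\frac1\rho .
\end{equation}
The plant is
\begin{equation}\label{eqn:example}
f(x,\bar u)=F(x)+\bar u,\qquad F(x)=g(x)-a\Pi x,\qquad c(x)=\big(\Pi F(x),\psi(x)\big).
\end{equation}
We split the measurement as $y=(y^F,y^\psi)$, where $y^F$ lies in the Euclidean space $\operatorname{range}\Pi$.

\subsubsection{The base controller}
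Since $\psi$ embeds the torus $(\R/2\pi\mathbb Z)^n$, there is a compactly supported $C^\infty$ map $\hat g$ with $\hat g\circ\psi=g$. Take
\[
\hat x_{t+1}=y^F_t+(I-\Pi)\hat g(y_t^\psi)+\bar u_t,\qquad k(\hat x)=a\Pi\hat x .
\]
The update equals $F(x)+\bar u$ when $y=c(x)$, and it does not depend on $\hat x$. So A2--A4 hold. In closed loop, with $m=\Pi(x-\hat x)$,
\begin{gather*}
m_{t+1}=\Pi d_{x,t}-d^F_{y,t},\qquad x_{t+1}=g(x_t)-am_t+r_t+d_{x,t},\\
(I-\Pi)\hat x_{t+1}=(I-\Pi)\big(\hat g(y_t^\psi)+r_t\big).
\end{gather*}
Two trajectories with the same inputs have the same $m$ after one step. Their plant states, and hence their estimates, then converge at rate $\rho$. This proves A1, A5, and Theorem~\ref{thm:negative}(a).

\subsection{Discussion}

\subsubsection{Why the plant works}
A controller can reconstruct $\Pi x$ and cancel the term $-a\Pi x$, leaving the contracting map $g$. To do so it uses an internal pole at $a$. A stable observer gain has no such pole. It can remove $-a\Pi x$ by injecting $y^F$, but this removes $\Pi g(x)$ as well. In effect, $g$ is followed by a projection onto $\ker\Pi$, and every such projection has $\ell^1$ norm at least $\Lambda>1/\rho$.

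The sensor $\psi$ has two roles. It permits a contracting observer whose gain varies with the state, and it lets a controller detect that variation. It is of no use to a state-independent gain, because shifting every coordinate by $\pi$ reverses $\psi'$ and preserves $F'$.

\subsubsection{Scope}
The missing controller depends on the architecture. So does the amplitude of the bounded signals that expose it. Theorem~\ref{thm:negative} does not address time-varying architectures, nonsmooth observers of order above $n$, or residuals other than $y-c(\hat x)$. We have not determined the best constant in Corollary~\ref{cor:threshold}.

\appendix
\section*{Appendix: Proofs of theorems}

We begin with two general lemmas. The first collects standard facts.

\begin{lemma}\label{lem:basic}
Let a system with state $x$ and input $w$ be contracting at rate $\rho$. Then any two trajectories satisfy
\begin{equation}\label{eqn:iss}
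|\Delta x_t|\le\beta\rho^t|\Delta x_0|+C\sum_{s<t}\rho^{t-1-s}|\Delta w_s|
\end{equation}
for a constant $C$, and each periodic input has a unique periodic response. For each $\alpha\in(\rho^2,1)$ there is a $C^1$ function $V(x,\bar x)$, bounded above and below by positive multiples of $|x-\bar x|^2$, such that $V_{t+1}\le\alpha V_t$ along trajectories with equal inputs. Conversely, such a $V$ gives contraction at rate $\sqrt\alpha$.
\end{lemma}
\begin{proof}
Let $\mathsf d(x_0,\bar x_0)=\sup\rho^{-t}|x_t-\bar x_t|$, over all $t$ and all common inputs. This metric lies between $|x_0-\bar x_0|$ and $\beta|x_0-\bar x_0|$, and each step with a common input contracts it by $\rho$. The triangle inequality gives \eqref{eqn:iss}, and Banach's fixed point theorem gives the periodic response.

Average $\mathsf d$ against a smooth kernel over the ball of radius $\epsilon|x-\bar x|$ about $(x,\bar x)$. The result is Lipschitz, is smooth off the diagonal, and lies between $(1-2\beta\epsilon)\mathsf d$ and $(1+2\beta\epsilon)\mathsf d$. Its square is $C^1$ and serves as $V$ for small $\epsilon$. The converse follows by iterating the inequality for $V$.
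\end{proof}

By \eqref{eqn:iss}, contracting systems have finite incremental $\ell^2$ gain, their cascades are contracting, and $\Delta w_t\to0$ implies $\Delta x_t\to0$.

\begin{lemma}\label{lem:certificate}
Assume A3 and A4. Let $\cK$ be admissible, and let $r$ and two trajectories of $\cK$ be $N$-periodic. Suppose the two periodic responses of the $\zeta$-system to $(u+r,y)$ have the same innovations but different signals $u-k(\zeta)$. Then no contracting $\cQ$ represents $\cK$.
\end{lemma}
\begin{proof}
Each trajectory of $\cK$ is part of a closed-loop trajectory with $x\equiv0$, $d_x=-f(0,\bar u)$, and $d_y=y-c(0)$. Suppose $\cQ$ represents $\cK$. Apply each of these two disturbances, starting from the initial states of the representation. By admissibility and A3, the signals $(y,u,\zeta)$ approach the respective periodic trajectories. The difference between the two inputs of $\cQ$ thus tends to zero, while the difference between its outputs does not. This contradicts \eqref{eqn:iss}.
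\end{proof}

The next four lemmas concern the plant \eqref{eqn:example}. The first rules out stable gains of every order.

\begin{lemma}\label{lem:nogain}
Let $W(\omega)=\sum_{l\ge0}W_l\omega^l$ have real $n\times n$ coefficients, be analytic for $|\omega|<1$, and satisfy $W_0(I-\Pi)=I-\Pi$. Then for some real matrices $G_t$ with $|G_t|_1\le\rho$, the recursion
\begin{equation}\label{eqn:switched}
\xi_{t+1}=\sum_{l=0}^tW_l\,(G_{t-l}-a\Pi)\,\xi_{t-l}
\end{equation}
has an unbounded solution.
\end{lemma}
\begin{proof}
Suppose all solutions are bounded. For constant $G$, their generating functions satisfy
\[
D_G(\omega)\sum_t\xi_t\omega^t=\xi_0,\qquad D_G(\omega):=I-\omega W(\omega)(G-a\Pi).
\]
Since $\xi_0$ is arbitrary, $D_G$ is invertible throughout the unit disc. Put $M=\omega D_0^{-1}W$. Then
\[
D_0^{-1}D_G=I-MG,\qquad D_0^{-1}=I-aM\Pi,\qquad M(0)=0,\qquad M'(0)=W_0 .
\]
Taking $G=\tau e_ie_j^\top$ shows that $1-\tau M_{ji}\ne0$ for all $\tau\in[-\rho,\rho]$. So $\rho M_{ji}$ maps the disc into the complement of $(-\infty,-1]\cup[1,\infty)$. This domain is the conformal image of the disc under $2\omega/(1+\omega^2)$. The Schwarz lemma gives $|M_{ji}|\le4/(3\rho)$ for $|\omega|\le1/2$, and hence $|M|\le2n/\rho$ there.

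The function $\det(I-aM\Pi)$ has no zeros, so it has an analytic logarithm $h$ with $h(0)=0$. For $|\omega|\le1/2$ we have $\operatorname{Re}h\le n\log(1+2an/\rho)$. Carath\'eodory's inequality, $|h'(0)|\le(2/R)\max_{|\omega|=R}\operatorname{Re}h$, gives
\[
a\,|\tr(W_0\Pi)|=|h'(0)|\le4n\log(1+2an/\rho).
\]
The entries of $E$ lie in $[-1,1]$, so by \eqref{eqn:a},
\[
|W_0|_1\ge\frac{\tr(W_0E)}n=\Lambda+\frac{\nu_1}{n}\tr(W_0\Pi)>\frac1\rho .
\]

Choose $i$ with $|W_0e_i|_1=|W_0|_1$, and take $G_t=\pm\rho\,e_i\operatorname{sign}(\xi_t)^\top$. Then $\xi_{t+1}$ equals $\pm\rho|\xi_t|_1W_0e_i$ plus a vector that does not depend on the sign. By the triangle inequality, one of the signs gives $|\xi_{t+1}|_1\ge\rho|W_0|_1|\xi_t|_1$. Choosing that sign at each step gives an unbounded solution.
\end{proof}

For the next three lemmas, fix an architecture for \eqref{eqn:example} that satisfies A1--A4 and is full-order or $C^1$, and \emph{assume that it is complete}. We study it through the system
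\begin{equation}\label{eqn:Sigma}
\Sigma:\quad
\begin{cases}
\zeta_{t+1}=f_o(\zeta_t,\bar u_t,y_t), & y_t=c(h_o(\zeta_t))+\tilde y_t,\\
\varphi_{t+1}=y_t^F+\Pi\bar u_t, & \bar u_t=a\varphi_t+w_t,
\end{cases}
\end{equation}
with inputs $(w,\tilde y)$ and state $p=(\zeta,\varphi)$, where $\varphi\in\operatorname{range}\Pi$. Every trajectory of the $\zeta$-system extends to a trajectory of $\Sigma$ with $\varphi_0=0$.

Let $\zeta^*$ be the fixed point of $f_o(\cdot,0,c(0))$. It has the property in A2 for $x_0=0$. Indeed, that property is preserved while the plant rests at $0$, during which $\zeta_t\to\zeta^*$, and it passes to limits. Consequently, if $\Sigma$ starts at $p^*=(\zeta^*,0)$ and $\tilde y=0$, then
\begin{equation}\label{eqn:nominal}
\hat x_0=0,\qquad \hat x_{t+1}=g(\hat x_t)+w_t,\qquad\varphi_t=\Pi\hat x_t .
\end{equation}

All controllers used below have the form
\begin{equation}\label{eqn:Kv}
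\phi_{t+1}=y_t^F+\Pi u_t,\qquad u_t=a\phi_t+v_t,
\end{equation}
with $\phi\in\operatorname{range}\Pi$ and a signal $v$ to be specified. With $m=\Pi x-\phi$, their closed loops satisfy
\begin{equation}\label{eqn:loop}
m_{t+1}=\Pi(r_t+d_{x,t})-d_{y,t}^F,\qquad x_{t+1}=g(x_t)+v_t-am_t+r_t+d_{x,t}.
\end{equation}
A smooth closed loop is contracting if its variational equations are exponentially stable, uniformly over trajectories and starting times. Such stability persists under uniformly small changes to bounded Jacobians, as one sees by considering products of a fixed large length.

\begin{lemma}\label{lem:local}
There are an open neighborhood $\mathcal U$ of $p^*$ and constants $\beta_1$ and $\rho_1<1$ such that trajectories of $\Sigma$ starting in $\mathcal U$ with zero inputs satisfy $|\Delta p_t|\le\beta_1\rho_1^t|\Delta p_0|$.
\end{lemma}
\begin{proof}
In the full-order case, A2 gives $\hat x_{t+1}=F(\hat x_t)+a\varphi_t$, and so $\varphi_{t+1}=\Pi\hat x_{t+1}$. Thus $\hat x_{t+1}=g(\hat x_t)$ for $t\ge1$. The claim follows by applying \eqref{eqn:iss} to the $\zeta$-system.

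In the $C^1$ case it suffices to show that the Jacobian of $\Sigma$ at $p^*$ has spectral radius below one. Linearize at $p^*$, keeping the names of the signals, and let $z^{-1}$ be the unit delay. Parameterize the inputs of the linearized $\zeta$-system by free signals $w$ and $\eta=(\eta^F,\eta^\psi)$:
\begin{equation}\label{eqn:param}
\varphi=z^{-1}(\eta^F+\Pi w),\quad \bar u=a\varphi+w,\quad y^F=\eta^F-a\varphi,\quad y^\psi=\eta^\psi+\psi'(0)z^{-1}w .
\end{equation}
Since $g'(0)=0$, the case $\eta=0$ is the linearization of \eqref{eqn:nominal}, in which $\hat x=z^{-1}w$ and $\tilde y=0$. By A3 there are therefore stable rational matrices $U,S,R$ with
\[
\tilde y=U\eta,\qquad \bar u-k'(\zeta^*)\zeta=Sw+R\eta .
\]

Fix a complex $z_0$ with $|z_0|\ge1$. We use the following observation. If stable rational matrices $A,B$ satisfy $\|A\eta\|_T\le C\|B\eta\|_T$ for all $\eta$ and $T$, then $\ker B(z_0)\subseteq\ker A(z_0)$. This follows by applying the input $z_0^t\eta_0$, since the transients are square-summable.

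The trajectories \eqref{eqn:nominal} are trajectories of the base closed loop with $x=\hat x$ and $r=\bar u-k(\zeta)$. Linearizing the gain bound from A1 gives $\|z^{-1}w\|_T\le C\|Sw\|_T$. Hence $S(z_0)$ is injective.

Now let $H$ be a small real matrix, and use \eqref{eqn:Kv} with
\[
v_t=H\big(y_t^F+a\phi_t,\ y_t^\psi-\psi(0)-\psi'(0)v_{t-1}\big).
\]
This controller is admissible, since its variational equations are a small perturbation of those of \eqref{eqn:loop} with $v=0$. Let a contracting $\cQ$ represent it. Running the closed loop with zero inputs and passing to the limit shows that the representation also holds from the equilibrium states. With $r=0$, the linearized controller imposes $w=H\eta$ in \eqref{eqn:param}. The signals $\tilde u$ and $\tilde y$ are $C^1$ functions of $y$, so the gain bound of $\cQ$ can be linearized. It gives
\[
\|(SH+R)\eta\|_T\le C_H\|U\eta\|_T\qquad\forall\eta,T.
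\]
If $U(z_0)\eta_0=0$, then $(S(z_0)H+R(z_0))\eta_0=0$ for all small $H$. Subtracting the case $H=0$ gives $H\eta_0=0$ for all small $H$, so $\eta_0=0$. Hence $U(z_0)$ is injective.

Finally, suppose $(\zeta_0,\varphi_0)$ is an eigenvector of the Jacobian with eigenvalue $z_0$. Put $y_0=c'(0)h_o'(\zeta^*)\zeta_0$ and $\eta_0=(y_0^F+a\varphi_0,y_0^\psi)$. Then \eqref{eqn:param} holds at $z=z_0$ with $w=0$. By A3, $\zeta_0$ is the unique response of the linearized $\zeta$-system to $(a\varphi_0,y_0)$ at $z_0$. Thus $U(z_0)\eta_0=0$. It follows that $\eta_0$, $\varphi_0$, $y_0$, and $\zeta_0$ all vanish, a contradiction.
\end{proof}

Fix a horizon $T$. Start $\Sigma$ at $p^*$, and regard $w$ and $\tilde y$ as vectors indexed by $t=0,\dots,T-1$. Write $Y(w,\tilde y)=(c(\hat x_t))_{t=1}^T$. For a \emph{probe} $\mu=(\mu_0,\dots,\mu_{T-1})$, define the set of plant responses
\[
\cR(\mu)=\Big\{\big(c'(x_t)\xi_t\big)_{t=1}^T:\ x_0,\dots,x_T\in\R^n,\ \ \xi_0=0,\ \ \xi_{t+1}=g'(x_t)\xi_t+\mu_t\Big\}.
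\]
It is compact because $c'$ and $g'$ are periodic.

\begin{lemma}\label{lem:probe}
For all $T$ and $R>0$ there is an $\epsilon>0$ with the following property. If $|w|\le R$, $|\tilde y|<\epsilon$, and $Y(\cdot,\tilde y)$ is differentiable at $w$, then its derivative $\partial_\mu Y$ in any direction $\mu$ lies in the convex hull of $\cR(\mu)$.
\end{lemma}
\begin{proof}
Extend the inputs by $w_T=\pi e_1-g(x_T^\circ)$, where $x_T^\circ$ is the value of $\hat x_T$ in \eqref{eqn:nominal}, and by zeros otherwise. If $\tilde y=0$, then $\hat x_{T+1}=\pi e_1$ and $\hat x_t=0$ for $t\ge T+2$. By A3, $p_t\to p^*$ uniformly for $|w|\le R$. So there are $T_1>T+2$ and $\epsilon>0$ such that
\begin{equation}\label{eqn:open}
p_{T_1}\in\mathcal U\quad\text{and}\quad y_{T+1}\ne y_{T+2}
\end{equation}
whenever $|w|\le R$ and $|\tilde y|<\epsilon$.

Fix such inputs, together with their extension, and suppose the conclusion fails for some $\mu$. Then $\mu\ne0$, and we set $\mu_t=0$ for $t\ge T$. Strict separation, followed by centering and scaling, gives a linear functional $\lambda$ and numbers $\lambda_0$ and $\kappa\in(0,1)$ with
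\begin{equation}\label{eqn:separate}
|\lambda(q)-\lambda_0|\le\kappa\quad\forall q\in\cR(\mu),\qquad \lambda(\partial_\mu Y)-\lambda_0>1 .
\end{equation}
We construct a controller to which Lemma~\ref{lem:certificate} applies.

\paragraph{Periodic orbits.}
Choose a closed ball $\mathcal B$ about $p^*$ and a $\tau_0>0$ so small that \eqref{eqn:open} persists for initial states in $\mathcal B$ and inputs $w+\tau\mu$ with $0\le\tau\le\tau_0$, and that
\[
\lambda\big(Y(w+\tau_0\mu,\tilde y)-Y(w,\tilde y)\big)-\lambda_0\tau_0>\tau_0 .
\]
Let $N>T_1$ be a large prime, and repeat the first $N$ inputs periodically. By Lemma~\ref{lem:local}, the period map sends $\mathcal B$ to within $O(\rho_1^N)$ of $p^*$, and it has Lipschitz constant $O(\rho_1^N)$ in the state and in $\tau$. It therefore has a fixed point $p_0(\tau)=p^*+O(\rho_1^N)$, which is $O(\rho_1^N)$-Lipschitz in $\tau$.

Let $y(\tau)$ be the measurement along this periodic orbit, and put
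\[
\vartheta(\tau)=\lambda\big(y_1(\tau),\dots,y_T(\tau)\big)-\lambda_0\tau .
\]
For large $N$ we have $\vartheta(\tau_0)-\vartheta(0)>\tau_0$. As $\vartheta$ is Lipschitz, we can fix $\tau\in(0,\tau_0)$ with $\vartheta'(\tau)>1$. Then
\begin{equation}\label{eqn:gain}
\vartheta(\tau+\delta)-\vartheta(\tau)>\delta\qquad\text{for all small }\delta>0 .
\end{equation}
The orbits $\tau$ and $\tau+\delta$ have the same innovations. At the first index $i$ with $\mu_i\ne0$, their values of $\bar u_i-k(\zeta_i)$ differ by $\delta\mu_i+O(\rho_1^N\delta)$. This is nonzero for large $N$.

\paragraph{The controller.}
Let $\chi_t=\chi(y_{t-3N},\dots,y_{t-1})$, where $\chi$ is smooth with values in $[0,1]$, equals $1$ near the point $(y_{-3N}(\tau),\dots,y_{-1}(\tau))$, and is supported in a small neighborhood of that point. By \eqref{eqn:open} and the primality of $N$, the least period of $y(\tau)$ is $N$. Two windows less than $2N$ apart overlap in a full period. So if the support is small enough, then for \emph{every} measurement sequence,
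\begin{equation}\label{eqn:gaps}
\text{distinct times with }\chi_t\ne0\text{ are either exactly }N\text{ or at least }2N\text{ apart.}
\end{equation}
Now take $\delta$ small. By \eqref{eqn:gain} there is a smooth $\sigma:\R\to[0,\delta]$ with $|\sigma'|\le1$, $\sigma(\vartheta(\tau))=0$, and $\sigma(\vartheta(\tau+\delta))=\delta$. Define $\cK$ by \eqref{eqn:Kv} and
\[
v_t=\sum_{i=0}^{T-1}\mu_ib_{t-i},\qquad
b_t=\chi_t\,\sigma\big(\lambda(y_{t-N+1},\dots,y_{t-N+T})-\lambda_0(\tau+b_{t-N})\big).
\]
Its state consists of $\phi$, the last $3N$ measurements, and the last $N$ values of $b$. Its maps are smooth and globally Lipschitz.

Along both orbits, $\chi_t=1$ when $N$ divides $t$, and $\chi_t=0$ otherwise by \eqref{eqn:gaps}. Hence $b\equiv0$ solves the recursion for the input $y(\tau)$, and $b_t=\delta\chi_t$ solves it for $y(\tau+\delta)$. The corresponding signals $v$ are $0$ and the periodic repetition of $\delta\mu$.

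Since $a>1$, the equation $\phi_{t+1}=a\phi_t+y_t^F+\Pi v_t$ has a unique periodic solution in each case. The state $\varphi$ of $\Sigma$ obeys the same equation with the input $w$ of the orbit in place of $v$. The sequence $w-v$ is the same on both orbits, so $\varphi-\phi$ is too. Therefore
\[
r:=\bar u-u=a(\varphi-\phi)+w-v
\]
is the same periodic sequence on both orbits, and their signals $u-k(\zeta)$ differ. It remains to show that $\cK$ is admissible.

\paragraph{Admissibility.}
Linearize the closed loop along any trajectory, from any starting time, which we call $0$. Denote the variations of $x$ and $b$ by $\xi$ and $\dot b$. The term obtained by differentiating $\chi$ carries a factor $\sigma\le\delta$, and we omit it for now. Then $\dot b_t=0$ whenever $\chi_t=0$. By \eqref{eqn:loop}, for $t\ge3N$,
\begin{align*}
\xi_{t+1}&=g'(x_t)\xi_t+\textstyle\sum_{i<T}\mu_i\dot b_{t-i},\\
|\dot b_t|&\le\chi_t\,\big|\lambda\big((c'(x_{t-N+i})\xi_{t-N+i})_{i=1}^T\big)-\lambda_0\dot b_{t-N}\big| .
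\end{align*}
Let $s\ge3N$ and $s+J$ be consecutive times with $\chi\ne0$. Earlier probes have ended by time $s$, since $N>T$. There is a constant $C\ge1$, independent of $N$, $\delta$, and the trajectory, such that
\begin{align*}
|\xi_{s+i}|&\le C\rho^i(|\dot b_s|+|\xi_s|) &&(0\le i\le J),\\
|\dot b_{s+J}|&\le\kappa|\dot b_s|+C|\xi_s| &&\text{if }J=N,\\
|\dot b_{s+J}|&\le C\rho^{J/2}(|\dot b_s|+|\xi_s|) &&\text{if }J\ge2N .
\end{align*}
The first bound uses $|g'|_1\le\rho$. For the second, the argument of $\lambda$ equals $\dot b_s\,q+O(|\xi_s|)$ with $q\in\cR(\mu)$, and \eqref{eqn:separate} applies. For the third, $\dot b_{s+J-N}=0$, and the argument of $\lambda$ involves only times at least $J-N\ge J/2$ after $s$.

Put $V_s=|\dot b_s|+(C/\kappa)|\xi_s|$, and fix $\kappa_1\in(\kappa,1)$. If $N$ was chosen large enough in terms of $C,\kappa,\kappa_1,\rho$, both cases give $V_{s+J}\le\kappa_1^{J/N}V_s$. Before the first such time $s$, and after the last if there is one, the variations decay at rate $\rho$. The truncated variational equations are thus exponentially stable, with constants independent of the trajectory, the starting time, and $\delta$.

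With $N$ and $\chi$ fixed, the omitted term is $O(\delta)$. So $\cK$ is admissible for small $\delta$, and Lemma~\ref{lem:certificate} contradicts completeness.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $T,R,\epsilon$ be as in Lemma~\ref{lem:probe}. For $|\tilde y|<\epsilon$, the corrections $\hat d_0,\dots,\hat d_{T-1}$ do not depend on $w$ in the ball $|w|<R$.
\end{lemma}
\begin{proof}
Fix $\tilde y$. The trajectory $(\hat x_t,\varphi_t)_{t\le T}$ is Lipschitz in $w$. By Rademacher's theorem it suffices to show that $\hat d$ has zero derivative wherever this trajectory is differentiable. At such a point, fix $1\le s\le T$ and $1\le j\le n$. Take the probe with $\mu_{s-1}=e_j$, with $\mu_s=-\gamma'(\hat x_s^j)$ if $s<T$, and with all other entries zero. These $nT$ probes form a basis.

Write $\hat\xi_t=\partial_\mu\hat x_t$. By Lemma~\ref{lem:probe} there is a random sequence $(x_t)$, taking finitely many values, such that
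\begin{equation}\label{eqn:average}
c'(\hat x_t)\hat\xi_t=\mathbb E\,[c'(x_t)\xi_t],\qquad t=1,\dots,T,
\end{equation}
where $\xi$ is as in the definition of $\cR(\mu)$. Both $\xi_t$ and $\hat\xi_t$ vanish for $t<s$, and $\xi_s=e_j$. Put $\theta=x_s^j-\hat x_s^j$. The $\psi$-components of \eqref{eqn:average} at time $s$ give
\[
\hat\xi_s=\kappa e_j,\qquad\kappa:=\mathbb E\cos\theta\le1,\qquad\mathbb E\sin\theta=0 .
\]
The $F$-component then gives
\[
a(1-\kappa)\Pi e_j=\Pi\big(\mathbb E\,\gamma'(\hat x_s^j+\theta)-\kappa\gamma'(\hat x_s^j)\big).
\]
By \eqref{eqn:taylor}, the right side has norm at most $C_0(1-\kappa)$. So \eqref{eqn:a} forces $\kappa=1$, and $\theta\in2\pi\mathbb Z$ almost surely.

It follows that $\xi_{s+1}=\gamma'(x_s^j)+\mu_s=0$ if $s<T$, and hence $\xi_t=0$ for all $s<t\le T$. Since $\psi'$ is injective, \eqref{eqn:average} gives $\hat\xi_t=0$ for these $t$. We have shown that
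\[
\hat\xi_{t+1}=g'(\hat x_t)\hat\xi_t+\mu_t\qquad(0\le t<T).
\]
Induction in \eqref{eqn:Sigma} now gives $\partial_\mu\varphi_t=\Pi\hat\xi_t$. Therefore
\[
\partial_\mu\hat d_t=\hat\xi_{t+1}-(g'(\hat x_t)-a\Pi)\hat\xi_t-a\Pi\hat\xi_t-\mu_t=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Part (a) was proved in Section~\ref{sec:plant}. For part (b), suppose a complete architecture of the stated kind exists. We claim that there are exponentially decaying matrices $\Gamma_l$ and a constant $C$ such that, for every sequence $x_t\in[0,2\pi]^n$, all solutions of
\begin{equation}\label{eqn:obs-var}
\xi_{t+1}=F'(x_t)\xi_t-\sum_{l=0}^t\Gamma_l\,c'(x_{t-l})\,\xi_{t-l}
\end{equation}
satisfy $|\xi_t|\le C|\xi_0|$.

\paragraph{Full-order architectures.}
Apply Lemma~\ref{lem:rigid} with $T=2$ and $\tilde y=(0,\eta)$. The pair $(\hat x_1,\bar u_1)=(w_0,a\Pi w_0+w_1)$ is arbitrary. So on any prescribed bounded set of pairs $(\hat x,\bar u)$, the observer update is
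\[
F(\hat x)+\bar u+\Gamma\big(y-c(\hat x)\big)\qquad\text{whenever }|y-c(\hat x)|<\epsilon ,
\]
for some $\epsilon\le1$ and some function $\Gamma$. Here $\Gamma(0)=0$, and the Lipschitz constant of $\Gamma$ is at most that of $f_o$. Let $\eta$ be a point where $\Gamma$ is differentiable, and put
\[
y_t=c(x_t)+\eta,\qquad\bar u_t=x_{t+1}-F(x_t)-\Gamma(\eta).
\]
The pairs $(x_t,\bar u_t)$ lie in a bounded open set that can be prescribed in advance. These inputs make $\hat x=x$ a trajectory of the observer. Its variational equation is \eqref{eqn:obs-var}, with $\Gamma_0=\Gamma'(\eta)$ and $\Gamma_l=0$ for $l>0$. The bound follows from A3.

\paragraph{$C^1$ architectures.}
Let $(\Gamma_l)$ be the impulse response from $\tilde y$ to $\hat d$ of $\Sigma$ linearized at $p^*$. It decays exponentially by Lemma~\ref{lem:local}. By Lemma~\ref{lem:rigid}, at $\tilde y=0$ and for \emph{every} $w$ and every horizon,
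\[
\partial\hat d_t/\partial w=0,\qquad\partial\hat d_t/\partial\tilde y_s=\Gamma_{t-s}\quad(s\le t).
\]
Start at $p^*$ at time $-1$, and use \eqref{eqn:nominal} to steer $\hat x$ through $x_0,x_1,\dots$ with zero innovations. Perturb the input $\bar u_{-1}$ of the $\zeta$-system in the direction $\xi_0$, holding all its other inputs fixed. If $\xi_t$ is the variation of $\hat x_t$, then the variation of $\tilde y_t$ is $-c'(x_t)\xi_t$ for $t\ge0$, and zero for $t=-1$. Differentiating \eqref{eqn:correction} gives \eqref{eqn:obs-var}. The bound again follows from A3.

\paragraph{The contradiction.}
For fixed $t$ and $\xi_0$, the solution $\xi_t$ of \eqref{eqn:obs-var} is affine in each pair $(F'(x_s),c'(x_s))$ separately. The bound therefore persists when each pair ranges over the convex hull of its values. Averaging over $x$ and $x+\pi\mathbf 1$, taken modulo $2\pi$, removes the $\psi$-block of $c'$ and preserves $F'$. So the hull contains
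\[
\Big(G-a\Pi,\ \big(\Pi(G-a\Pi),\,0\big)\Big)\qquad\text{for every }|G|_1\le\rho .
\]
Let $\Gamma_l^F$ be the block of $\Gamma_l$ acting on $\tilde y^F$. For these pairs, \eqref{eqn:obs-var} becomes \eqref{eqn:switched} with $W(\omega)=I-\sum_l\Gamma_l^F\Pi\,\omega^l$. All its solutions are bounded, which contradicts Lemma~\ref{lem:nogain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
We use the Kadets--Snobar theorem \cite{KS71}: every $n$-dimensional subspace of a normed space is the range of a linear projection of norm at most $\sqrt n$.

\paragraph{Proof of contraction.}
With zero inputs, the closed loop of the given $C^1$ controller has an equilibrium. Let $(\phi^*,y^*,u^*)$ be the controller's state, input, and output there, and let $(A_K,B_K,C_K,D)$ be its linearization. Call $(x,\bar u)$ \emph{regular} if $f$ is differentiable at $(x,\bar u)$ and $c$ is differentiable at $x$, and write $A,B,C$ for the Jacobians $\partial_xf,\partial_{\bar u}f,c'$. Almost every pair is regular.

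Any sequence of regular pairs $(x_t,\bar u_t)$ occurs in closed loop with the controller at rest. To see this, take
\[
d_{y,t}=y^*-c(x_t),\qquad r_t=\bar u_t-u^*,\qquad d_{x,t}=x_{t+1}-f(x_t,\bar u_t).
\]
Hence every product of $t$ matrices of the form
\[
J=\begin{bmatrix}A+BDC&BC_K\\ B_KC&A_K\end{bmatrix}
\]
has norm at most $\beta\rho^t$. Following \cite{RS60}, define $|p|_*=\sup\rho^{-t}|J_t\cdots J_1p|$, over all such products, including the empty one. This is a norm, and $|Jp|_*\le\rho|p|_*$.

Let $P$ be a projection onto $\R^n\times\{0\}$ with $|P|_*\le\sqrt n$. Under the inner-product hypothesis, use that norm and its orthogonal projection instead. In both cases $\rho|P|_*<1$. Write $P(x,\phi)=(x+H\phi,0)$, and put $L=-HB_K$. Then
\[
PJ(x,0)=\big((A+BDC-LC)x,\ 0\big),
\]
so $A+BDC-LC$ has norm at most $\rho|P|_*$ with respect to $|(x,0)|_*$.

For fixed inputs, \eqref{eqn:luenberger} is the map $\hat x\mapsto f(\hat x,b+Dc(\hat x))-Lc(\hat x)+Ly$ with $b=\bar u-Dy$. By Fubini's theorem, for almost every $b$ the pair $(\hat x,b+Dc(\hat x))$ is regular for almost every $\hat x$. At such points the Jacobian of the map is $A+BDC-LC$. The map is thus $\rho|P|_*$-Lipschitz for almost every $b$, and for every $b$ by continuity.

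So \eqref{eqn:luenberger} is contracting, and it reproduces the plant when $\tilde y=0$. Let $s$ be the state of the original architecture, and put $\zeta=(\hat x,s)$. Then A2--A4 hold. The new base closed loop is the old one in cascade with \eqref{eqn:luenberger}, so A1 and A5 hold as well.

\paragraph{Proof of completeness.}
Let $\cK$ in \eqref{eqn:K} be any admissible controller. Let $\cQ$ carry copies of $\hat x$, $\phi$, and $s$. It computes
\[
y_t=c(\hat x_t)+\tilde y_t,\qquad u_t=h_K(\phi_t,y_t),\qquad\tilde u_t=u_t-k(s_t),
\]
and updates the copies by \eqref{eqn:luenberger}, \eqref{eqn:K}, and the original architecture. When the copies start at the same values as the states they copy, induction shows that $\cK_\cQ$ and $\cK$ produce the same control.

The pair $(\hat x,\phi)$ obeys the closed-loop equations of $\cK$ with known input $r-D\tilde y$ and disturbances $d_x=L\tilde y$ and $d_y=\tilde y$. These three signals depend only on the input of $\cQ$, so the pair is contracting. It drives the contracting $s$-system. By \eqref{eqn:iss}, $\cQ$ is contracting.
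\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:repair}]
Use the same $\cQ$, with $\zeta$ in place of $s$, but replace the copy of the observer by a state $x^-$ with
\[
\hat x_t=x_t^-+\hat d_{t-1},\qquad x_{t+1}^-=f(\hat x_t,\bar u_t).
\]
With $\hat d_{-1}=0$ and $x_0^-=h_o(\zeta_0)$, this reproduces the estimate by \eqref{eqn:correction}. The pair $(\hat x,\phi)$ obeys the closed-loop equations of $\cK$ with input $(r,\hat d,\tilde y)$, which is now the input of $\cQ$. Since $\Delta x^-=\Delta\hat x$ for equal inputs, $\cQ$ is contracting.
\end{proof}

\end{document}
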